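# The Exact Cost of Observation-Free Attacks on Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of users can push chosen items into the list of an online learning to rank (OLTR) algorithm without seeing anyone else's clicks. Chattopadhyay, Karamchandani and Moharir showed that $O(\log T)$ manipulated rounds suffice against CascadeUCB1 and PBM-UCB. We determine the number of rounds needed, including its leading constant, for a class of learners that also contains CascadeKL-UCB and two forms of Thompson sampling. Just above this threshold, a single observation-free attack, SteerOFA, defeats every learner in the class with superpolynomially small failure probability. Just below it, even an adversary that sees the entire history fails. Against TS-Cascade the threshold has order $\log^{3/2}T$, so the logarithmic guarantee cannot be extended to that learner.

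## 1 Introduction

In *Online Learning to Rank*, a learner repeatedly shows $K$ out of $L$ items and improves its list from the clicks it receives. The standard descriptions of user behavior are the Cascade model and the Position-based model (PBM) [1]. Bandit algorithms for them include CascadeUCB1 and CascadeKL-UCB [2], PBM-UCB [3], and the Thompson samplers CTS and TS-Cascade [4].

These learners trust their feedback, so coordinated users can mislead them. Chattopadhyay, Karamchandani and Moharir [5] studied *observation-free* attacks, in which the attackers never see the feedback of other users. Their strategies, CascadeOFA and PBMOFA, manipulate the first $O(\log T)$ rounds of CascadeUCB1 and PBM-UCB. The targets are then recommended for $T-O(\log T)$ rounds, with probability at least $1-K/T$ and $1-2K/T$ respectively.

That work gives no lower bound. It also leaves open guarantees for CascadeKL-UCB, TS-Cascade and more general click models.

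### 1.1 Our Contributions

- **One attack for many learners (Theorem 1).** SteerOFA works against all five learners above, in a feedback model that contains the Cascade model and PBM. The learner and the horizon affect only the budget it needs. Its failure probability is smaller than every fixed power of $1/T$.
- **A matching lower bound (Theorem 2).** No adversary can improve the leading constant of this budget, even if it sees all feedback and chooses its rounds adaptively. The budgets of [5] can exceed the optimum by a factor of order $K^2$ in the Cascade model and $K^3$ in PBM.
- **A fixed schedule of optimal order in $T$ (Theorem 3).** With suitable phase lengths, the click pattern of CascadeOFA defeats CascadeKL-UCB and CTS in $O(\log T)$ rounds, and TS-Cascade in $O(\log^{3/2}T)$ rounds.

### 1.2 Related Work

Observation-free attacks are due to Xu, Kumar and Abernethy [6], who attacked UCB, $\epsilon$-greedy and Thompson sampling in ordinary bandits. We take from [5, 6] the plan of suppressing the rivals, promoting the targets and then stopping. Holding empirical means below prescribed levels is the idea behind the attack of Jun et al. [7] and its OLTR version by Zuo et al. [8], both of which monitor the feedback throughout. Wang et al. [9] attack the elimination-type rankers BatchRank and TopRank, which we do not treat.

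For ordinary bandits, Rangi et al. [10] proved that attacking UCB with bounded rewards costs $\Omega(\log T)$, and S. Zuo [11] proved lower bounds for unbounded rewards. Zeng et al. [12] study fake samples inserted in an offline log. They find the optimal order against UCB, find the leading constant when the target's mean is near the bottom of the reward range, and give upper bounds for a wider class of learners. Their attacker chooses which arm receives each sample. Ours can only respond to the list the learner shows, and the main new step is to control that list at negligible cost.

## 2 Setting

There are $L$ items, and item $a$ has attraction probability $w_a$. In round $t\le T$ the learner displays an ordered list $\mathcal L_t$ of $K<L$ items. The instance and the learner stay fixed as $T\to\infty$, and hidden constants may depend on them. An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $r$, it has probability at least $1-T^{-r}$ for all large $T$.

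### 2.1 Click Feedback Models

Positions have known weights $1\ge p_1\ge\dots\ge p_K>0$. The feedback of a round is a set of *observed* positions, with a click bit for each. An honest user processes positions from the top, subject to two conditions.

- Given everything so far, and given that position $i$ is observed, the item $a$ there is clicked with probability $p_iw_a$.
- Given the past and the list, each position is observed with probability at least a constant $q>0$.

In the **Cascade model**, $p_i=1$ and the positions down to the first click are observed. The second condition holds if all $w_a<1$. In **PBM**, $p_i$ is the position bias and the click bit of every position is observed. The conditions also cover models with several clicks or early abandonment, provided that examination is recorded.

### 2.2 OLTR with Click Feedback

For $y\in\mathbb R_{\ge0}^K$ put
$$\phi(y)=\frac{(\sum_i p_iy_i)^2}{\sum_i y_i},\qquad \phi(0)=0 .$$
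This function is continuous and homogeneous of degree one. A collection of observations, $y_i$ of them at position $i$, has *weight* $\sum_ip_iy_i$ and *depth* $\phi(y)$.

Let $N_a,n_a,d_a$ be the number, weight and depth of the observations of item $a$ before the current round. They coincide when all $p_i=1$, and always $p_KN_a\le n_a\le N_a$. Let $S_a$ count its clicks, and put $\hat w_a=S_a/n_a$, with $\hat w_a=0$ if $N_a=0$.

The learner assigns a possibly random score $U_a$ to each item. It displays the $K$ highest-scoring items in decreasing order, breaking ties arbitrarily. In the next definition, probabilities are conditional on the history before round $t$.

**Definition 1.** A learner is *regular*, with *critical depth* $D=D_T(w)$ for $w\in(0,1)$, if $\Omega(\log T)\le D\le\log^2T$ for large $T$ and the following hold.

- **(R1)** There is $c>0$ such that, for $N_a\ge1$ and $x\ge0$,
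$$\Pr\{|U_a-\hat w_a|>x\log(t+1)/\sqrt{n_a}\}\le2e^{-cx^2}.$$
- **(R2)** There are numbers $\pi_t\le3/4$ such that, for large $t$, $S_a=N_a$ implies $\Pr\{U_a\le t^{-1/4}\}\le\pi_t$. Moreover, $\pi_t\to0$ or $D/\log T\to\infty$.

Further, for all $w,\epsilon\in(0,1)$, all sufficiently small $\delta>0$ and all large $T$:

- **(R3)** If $t\le T$, $d_a\ge(1+\epsilon)D$ and $\hat w_a\le D^{-3/8}$, then $\Pr\{U_a\ge w-\delta\}\le T^{-1-\delta}$.
- **(R4)** Let $T^{1-\delta}\le t\le T$ and $N_a<\log^5T$. Suppose the observations of $a$ split into a group of depth at most $(1-\epsilon)D$ and a group of some weight $n'$ with at least $(w+\delta)n'-D^{1/4}$ clicks. Then $\Pr\{U_a\ge w+\delta\}\ge T^{-1+2\delta}$.

Thus $D$ measures how much unclicked exposure keeps an item's score below $w$ until time $T$.

**Proposition 1.** *The following learners, defined in Appendix A, are regular.*

| Learner | $D_T(w)$ |
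|---|---|
| CascadeUCB1 and PBM-UCB, with exploration parameter $\alpha$ | $\alpha\log T/w^2$ |
| CascadeKL-UCB and CTS | $\log T/\log\frac1{1-w}$ |
| TS-Cascade | $\sqrt2\,\log^{3/2}T/w$ |

Some restriction on the learner is necessary, since corruption-robust algorithms exist already for $K=1$ [13].

### 2.3 Attacking OLTR Algorithms

The adversary wants a set $\Gamma$ of at most $K$ targets to be recommended. In a *manipulated* round, one of its members replaces the honest user. As in [5], the cost is the number of such rounds. We distinguish three kinds of adversary.

- A *fully informed* adversary knows the instance, the learner, the history and the current list. It then decides whether to replace the user, before that user acts. If it does, it supplies arbitrary feedback on the list.
- An *observation-free* adversary, in the sense of [5], never sees honest feedback. Its members see the lists shown to them.
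- A *blind* adversary fixes in advance its rounds and the set of items it will click in each.

In our attacks, a member holds a set $Y_t$ and reads from the top. Every position down to the first item of $Y_t$ is observed, and all positions are observed if no such item appears. An observed item is clicked exactly when it belongs to $Y_t$.

## 3 Optimal Observation-Free Attack Strategies for OLTR

Choose a list $\tilde{\mathcal L}$ of $K$ items containing $\Gamma$, and a set $\mathcal B$ of $B\ge1$ rivals outside it. An adversary that knows nothing about the rivals puts all $L-K$ remaining items in $\mathcal B$.

Let $\mathcal X$ be the set of nonnegative $B\times K$ matrices whose row and column sums are at most one. The entry $x_{ai}$ represents the fraction of attack rounds in which rival $a$ occupies position $i$. The best common rate at which the rivals can gain depth is
$$\rho_B=\max_{x\in\mathcal X}\ \min_a\phi(x_{a1},\dots,x_{aK})\in(0,1].$$
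We show that the threshold budget is $D_T(w)/\rho_B$.

The difficulty is that the learner chooses the lists. SteerOFA gives a few clicks to *every* item, rivals included, and holds the empirical means at small, nearly equal values. Their differences still exceed the learner's exploration terms in the early rounds, so they determine the list. Because the values are so close, reordering them takes a vanishing fraction of the budget.

### 3.1 Attacking Regular Learners

#### 3.1.1 SteerOFA: Skeleton and Details

The inputs are the item set, $\tilde{\mathcal L}$, $\mathcal B$, the position weights and a budget $C$.

Fix a maximizer $x\in\mathcal X$. The vertices of the bipartite matching polytope $\mathcal X$ are partial assignments of rivals to positions. Write $x$ as a convex combination of them with weights $\theta_1,\dots,\theta_J>0$. Fill the empty positions with items of $\tilde{\mathcal L}$ to obtain lists $A_1,\dots,A_J$, and set $A_{J+1}=\tilde{\mathcal L}$. Put
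$$\ell=C^{-0.4},\qquad\Delta=C^{-0.44},\qquad m=\lceil C^{0.5}\rceil,\qquad s=\lceil C^{0.95}\rceil .$$

The attack has $J+1$ stages. In stage $j$, item $a$ has *level*
$$\lambda_a=\ell+\Delta\,[(J+2-j)(K+1)-i],$$
where $i$ is its position in $A_j$, or $K+1$ if it is absent. It also has a click *quota* $m_a$, given below. Every round $t\le C$ uses
$$Y_t=\{a:\ S_a<\max\{m_a,\ \lambda_a(n_a+1)\}\}.\tag{1}$$

**Phase 1.** For $j=1,\dots,J$, run stage $j$ for $\lfloor\theta_j(1-(\log C)^{-1/3})C\rfloor$ rounds. All quotas equal $m$.

**Phase 2.** Run stage $J+1$ through round $C$. Raise the quotas of the items in $\tilde{\mathcal L}$ to $s$.

**Phase 3.** Leave all later rounds to honest users.

Rule (1) uses only the members' own sessions, so the attack is observation-free. Against a known deterministic learner with known tie-breaking, the sets $Y_1,\dots,Y_C$ can be computed beforehand by simulation. The attack is then blind.

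#### 3.1.2 Theoretical Analysis

**Theorem 1.** *Fix a regular learner and $w,\epsilon\in(0,1)$. Suppose that $w_a\ge w$ for all $a\in\tilde{\mathcal L}$, and that $w_a<w$ for all $a\notin\tilde{\mathcal L}\cup\mathcal B$. Run SteerOFA with any integer budget satisfying*
$$(1+\epsilon)\frac{D_T(w)}{\rho_B}\le C\le T .$$
*Then w.o.p. the learner displays a permutation of $\tilde{\mathcal L}$ in all but $C+\sqrt C+\log^6T$ rounds. If $B=L-K$, the term $\log^6T$ can be dropped.*

The proof is in Appendix B.1. With $B=L-K$ and the smallest allowed budget, the first four learners of Proposition 1 recommend every target for $T-O(\log T)$ rounds. Their regret is therefore $\Omega(T)$ whenever every ordering of $\tilde{\mathcal L}$ is suboptimal.

### 3.2 A Matching Lower Bound

**Theorem 2.** *Fix a regular learner and $\epsilon\in(0,1)$. Let item $g$ have attraction $w\in(0,1)$, and suppose that $K-1+B$ items are strictly more attractive, where $B\ge1$. There is $\delta>0$ with the following property. If a fully informed adversary manipulates at most*
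$$(1-\epsilon)\frac{D_T(w)}{\rho_B}$$
*rounds, then with probability $1-o(1)$, uniformly over adversaries, $g$ is displayed at most $3T^{1-\delta}$ times.*

The proof is in Appendix B.2.

**Corollary 1.** *Let $g$ in Theorem 2 be the least attractive target, and suppose no other item has attraction exactly $w$. The least budget with which all targets can be recommended for $T-o(T)$ rounds, with probability $1-o(1)$, is $(1+o(1))D_T(w)/\rho_B$. This holds for both observation-free and fully informed adversaries.*

*Proof.* Complete $\Gamma$ to $\tilde{\mathcal L}$ with items more attractive than $g$. Let $\mathcal B$ consist of the $B$ remaining such items, and apply Theorems 1 and 2. ∎

This choice requires knowing which items beat $g$. The choice $B=L-K$ needs only a lower bound on the attractions in $\tilde{\mathcal L}$, as in [5]. It is optimal in the worst case, where $g$ is the least attractive item overall.

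### 3.3 A Blind Attack in the Cascade Model

Fix an integer $\Lambda$. Put $d=\lceil2D_T(w)\rceil$ and $\tau_i=\Lambda^id$. Use $Y_t=\emptyset$ for $t\le\tau_1$, and $Y_t=\{\tilde{\mathcal L}[i]\}$ for $\tau_i<t\le\tau_{i+1}$, where $1\le i\le K$. This is CascadeOFA [5] with different phase lengths.

**Theorem 3.** *Let the learner be CascadeUCB1, CascadeKL-UCB, CTS or TS-Cascade. Suppose that $w_a\ge w$ on $\tilde{\mathcal L}$, where $w\in(0,1)$. For every $r>0$ there is a constant $\Lambda$ such that the following holds for large $T$. The blind attack costs $C=\tau_{K+1}=O(D_T(w))$, and with probability at least $1-T^{-r}$, all but $C+\sqrt C$ rounds display a permutation of $\tilde{\mathcal L}$.*

The proof is in Appendix B.3.

## 4 Comparison of Attack Costs

We take $B=L-K$ and $w=\min_{a\in\tilde{\mathcal L}}w_a$, so that SteerOFA has the same information about the items as the attacks of [5].

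**CascadeUCB1.** In the Cascade model $\phi(y)=\sum_iy_i$. Hence $\rho_B=\min\{1,K/B\}$, attained at $x_{ai}=1/\max\{B,K\}$. The threshold is
$$\max\Big\{1,\frac{L-K}K\Big\}\frac{\alpha\log T}{w^2}.$$
The first phase of CascadeOFA alone lasts at least $\frac LK\max\{K^2,w^{-2}\}\,\alpha\log T$ rounds. This is larger by a factor exceeding $\max\{1,K^2w^2\}$.

**PBM-UCB.** Writing $\|p\|^2=\sum_ip_i^2$, we have
$$\frac{\|p\|^2}{B+K}\le\rho_B\le\frac{\|p\|^2}B .$$
The upper bound follows by summing the Cauchy–Schwarz inequality $\phi(y)\le\sum_ip_i^2y_i$ over rows. For the lower bound, let $v=\|p\|^2/(B+K)$. Position $i$ can host $\lfloor p_i^2/v\rfloor$ rivals with share $v/p_i^2$ each, and these capacities sum to at least $B$.

The threshold is thus at most $L\alpha\log T/(w^2\|p\|^2)$. The first phase of PBMOFA lasts at least $Lp_1^2\alpha\log T/(Kp_K^4w^2)$ rounds. For $p_i=1/i$, the ratio is at least $K^3$.

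**TS-Cascade.** The threshold is
$$\max\Big\{1,\frac{L-K}K\Big\}\frac{\sqrt2\log^{3/2}T}w .$$
By Theorem 2, every $O(\log T)$ attack fails for large $T$ if $K$ items are more attractive than some target. This does not contradict the successful experiment in [5]. At its parameters ($T=5\times10^5$, $w=0.08$, $\alpha=1.5$), the critical depth of CascadeUCB1 is about $3076$, while that of TS-Cascade is about $840$.

## 5 Conclusions

For regular learners, the number of fake sessions needed to promote a target has a sharp threshold, and watching other users does not lower it to first order.

The results have limits. They are asymptotic, their lower-order terms decay slowly, and we have run no experiments. The assumption $q>0$ excludes Cascade instances with an attraction equal to one. In PBM our members choose their clicks freely, as the attack model of [5] permits, whereas PBMOFA also imitates random examination. Finally, we do not know whether a blind attack can reach the optimal constant against a randomized learner.

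## Appendix A. Algorithms for OLTR

### A.1 Definitions

Write $\mathrm{kl}$ for the Bernoulli relative entropy. For every learner except PBM-UCB, all $p_i=1$.

- **CascadeUCB1 and PBM-UCB**, parametrized as in [5]: $U_a=\hat w_a+\sqrt{\alpha\log t/d_a}$.
- **CascadeKL-UCB:** $U_a=\max\{u\in[\hat w_a,1]:n_a\,\mathrm{kl}(\hat w_a,u)\le f(t)\}$. Here $f(t)=\log t+3\log\log t$ for $t\ge3$, and $f(1)=f(2)=f(3)$.
- **CTS:** $U_a\sim\mathrm{Beta}(1+S_a,1+n_a-S_a)$, independently across items.
- **TS-Cascade:** $U_a=\hat w_a+Z_t\sigma_a$, where $Z_t$ is one standard Gaussian shared by all items and
$$\sigma_a=\max\Bigg\{\sqrt{\frac{\hat w_a(1-\hat w_a)\log(t+1)}{n_a+1}},\ \frac{\log(t+1)}{n_a+1}\Bigg\}.$$

The three UCB learners give unobserved items the score $+\infty$. Starting instead from one fictitious unclicked observation, as in [5], shifts the counts by one and preserves (R1)–(R4).

### A.2 Proof of Proposition 1

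We drop the subscript $a$. For CTS we use the identity
$$\Pr\{U\ge u\}=\Pr\{\mathrm{Bin}(n+1,u)\le S\}.\tag{2}$$

**(R1).** The UCB learners satisfy $|U-\hat w|\le A\log(t+1)/\sqrt n$ for a constant $A$, by $d\ge p_Kn$ or by Pinsker's inequality. Take $c=(\log2)/A^2$. For CTS, (2), Hoeffding's inequality and symmetry give $\Pr\{|U-\hat w|>y\}\le2e^{-2ny^2}$. For TS-Cascade, use $\sigma\le\log(t+1)/\sqrt n$ and the Gaussian tail bound.

**(R2).** Let $S=N$. The UCB scores are at least one. For CTS, $\Pr\{U\le y\}=y^{n+1}\le y$. For TS-Cascade and large $t$, the event $Z_t\ge1/2$ has probability above $1/4$ and implies $U>t^{-1/4}$. In this last case $D/\log T\to\infty$.

**(R3).** For CascadeUCB1 and PBM-UCB, $U\le D^{-3/8}+w/\sqrt{1+\epsilon}<w-\delta$.

For CascadeKL-UCB and CTS, small $\delta$ and any $y\le D^{-3/8}$ give
$$n\,\mathrm{kl}(y,w-\delta)\ge(1+\epsilon)D\Big(\log\frac1{1-w+\delta}-o(1)\Big)\ge(1+\epsilon/2)\log T .$$
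This exceeds $f(T)$, which settles CascadeKL-UCB. For CTS, take $y=S/(n+1)$. The Chernoff bound in (2) then gives probability at most $T^{-1-\epsilon/2}$.

For TS-Cascade, $\hat w\log(T+1)/n=O((\log T)^{-17/16})$. Hence
$$\sigma\le\frac{(1+o(1))\,w}{(1+\epsilon)\sqrt{2\log T}} .$$
So $U\ge w-\delta$ requires $Z_t\ge(1+\epsilon/2)\sqrt{2\log T}$, which has probability at most $T^{-1-\epsilon}$.

**(R4).** Put $u=w+\delta$ and $G=un-S$. If $n''$ is the weight of the first group, then $G\le un''+D^{1/4}$. For the UCB learners we may assume $N\ge1$.

For CascadeUCB1 and PBM-UCB, $n''\le\sqrt{(1-\epsilon)DN}$. For small $\delta$ and large $T$, this gives
$$G\le w\sqrt{(1-\delta)DN}\le\sqrt{\alpha N\log t},$$
and therefore $U\ge u$.

For the other learners $n''\le(1-\epsilon)D$, so $G':=\max\{G,0\}+1\le(1-\epsilon/2)wD$. Convexity gives $\mathrm{kl}(y,u)\le(1-y/u)\log\frac1{1-u}$ for $y\le u$. For CascadeKL-UCB and CTS, it follows that
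$$k\,\mathrm{kl}(j/k,u)\le(1-\epsilon/3)\log T\quad\text{whenever }k\ge1,\ j\ge0,\ 0\le ku-j\le G'.\tag{3}$$

For CascadeKL-UCB, either $\hat w\ge u$, or (3) with $(k,j)=(n,S)$ shows that $U\ge u$.

For CTS, take $k=n+1$ and $j=\min\{S,\lfloor ku\rfloor\}$. The standard bound $\Pr\{\mathrm{Bin}(k,u)=j\}\ge e^{-k\,\mathrm{kl}(j/k,u)}/(k+1)$ [14], with (2) and (3), gives
$$\Pr\{U\ge u\}\ge\frac{T^{-1+\epsilon/3}}{\log^5T+2}.$$

For TS-Cascade, $(u-\hat w)/\sigma\le G'/\log t\le(1-\epsilon/3)\sqrt{2\log T}$. Hence $\Pr\{U\ge u\}\ge T^{-(1-\epsilon/3)^2-o(1)}$. Both probabilities exceed $T^{-1+2\delta}$ for small $\delta$. ∎

## Appendix B. Key Proofs

We repeatedly use the following counting bound. Suppose an event in round $t$ has conditional probability at most a deterministic number $\beta_t$. Then the events of any specified set of rounds all occur with probability at most the product of their $\beta_t$. Consequently,
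$$\Pr\{\text{at least }k\text{ of the events occur}\}\le\Big(\sum_t\beta_t\Big)^k.\tag{4}$$

Call an item *settled* if $N_a\ge\log^5T$. Write $S_a^h$ and $n_a^h$ for its clicks and weight from honest rounds. Lemmas 1–4 below are proved in Appendix C.

**Lemma 1.** *Fix $\gamma>0$ and any fully informed adversary. W.o.p., every item $a$ satisfies (a) and (b).*

*(a) $|U_a-\hat w_a|\le\gamma$ in every round $t\le T$ with $N_a\ge(\log T)^{1.02}\log^2(t+1)$.*

*(b) For each $j\ge(\log T)^{1.02}$, the first $j$ honest rounds displaying $a$, if they exist, yield at least $qj/2$ observations of it.*

*In particular, only $O(\log^5T)$ honest rounds display an unsettled item. Moreover, for $R>0$, with probability at least $1-2Le^{-8p_K\gamma R}$:*

*(c) $|S_a^h-w_an_a^h|\le\gamma n_a^h+R$ for all items at all times.*

### B.1 Proof of Theorem 1

The attack aims to reach the following state after round $C$, for a fixed $\epsilon'\in(0,1]$.

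- **(S1)** Every $a\in\mathcal B$ has $d_a\ge(1+\epsilon')D$.
- **(S2)** Every $a\notin\tilde{\mathcal L}$ has $n_a\ge C^{0.9}/2$ and $\hat w_a\le2C^{-0.4}$.
- **(S3)** Every $a\in\tilde{\mathcal L}$ has $S_a\ge C^{0.95}$.

**Lemma 2.** *Under the hypotheses of Theorem 1, w.o.p. every item has at least $m$ clicks by the end of Phase 1, and (S1) and (S2) hold with $\epsilon'=\epsilon/2$.*

**Lemma 3.** *Under the same hypotheses, (S3) holds w.o.p.*

The targets may still have small empirical means at this point. The next lemma shows that honest users raise them before the learner returns to the rivals.

**Lemma 4.** *Let the learner and the attractions be as in Theorem 1. Consider any attack that manipulates exactly the first $C$ rounds, where $D\le C\le T$. W.o.p., if (S1)–(S3) hold, then all but $\sqrt C+\log^6T$ later rounds display a permutation of $\tilde{\mathcal L}$. If $B=L-K$, the bound is $\sqrt C$.*

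*Proof of Theorem 1.* Since $\rho_B\le1$, we have $C\ge D$. Lemmas 2 and 3 give (S1)–(S3) w.o.p. Apply Lemma 4 and add the $C$ manipulated rounds. ∎

### B.2 Proof of Theorem 2

Put $C=(1-\epsilon)D/\rho_B=O(\log^2T)$, and let $H$ be the set of items more attractive than $g$. Choose $\delta$ small enough for (R4), and such that $w_a\ge w+2\delta$ on $H$.

**Step 1: at least $K$ better items are never suppressed.** Call an item *buried* if, at some time, its manipulated observations have depth greater than $(1-\epsilon)D$.

Suppose that $B$ items are buried. For each of them, let $Cx_{ai}$ count its manipulated observations at position $i$ up to such a time. One round contributes at most one observation to each row and to each column, so $x\in\mathcal X$. But every row has $\phi$-value greater than $(1-\epsilon)D/C=\rho_B$, a contradiction. Hence at least $K$ items of $H$ are never buried.

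**Step 2: settled items have accurate scores.** Apply Lemma 1 with $\gamma=\delta/4$ and $R=D^{1/4}$. Its conclusions hold with probability $1-o(1)$, and we assume them. A settled item satisfies
$$|U_a-w_a|\le\frac\delta2+\frac{R+C}{n_a}<\delta .\tag{5}$$
Including manipulated rounds, at most $\log^6T$ rounds display an unsettled item.

**Step 3: unburied items often have high scores.** Let $I$ be the block of $\lceil T^{1-\delta}\rceil$ rounds starting at round $\lceil T^{1-\delta}\rceil$. Call $a$ *eligible* in a round of $I$ if the hypotheses of (R4) hold when its observations are split into manipulated and honest ones. Eligibility is determined before the round.

The event that $a$ is ineligible or has $U_a\ge w+\delta$ has conditional probability at least $T^{-1+2\delta}$. Its number of occurrences in $I$ dominates a binomial variable of mean at least $T^\delta$. With probability $1-o(1)$, this number exceeds $\log^6T$ for every $a$. Assume this too.

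**Step 4: $K$ items of $H$ are settled by the end of $I$.** If every never-buried item of $H$ is settled by then, this follows from Step 1.

Otherwise, take one such item $a$ that is still unsettled. By Lemma 1(c), it is eligible throughout $I$. By Steps 2 and 3, some round of $I$ has $U_a\ge w+\delta$ and displays only settled items. Item $a$ is not among them, so all $K$ displayed items score at least $w+\delta$. By (5), they belong to $H$.

After $I$, these $K$ settled items score above $w+\delta$, by (5). Once $g$ is settled, it scores below $w+\delta$. So after $I$, item $g$ is displayed only while unsettled. It is therefore displayed at most $2\lceil T^{1-\delta}\rceil+\log^6T\le3T^{1-\delta}$ times in total. ∎

### B.3 Proof of Theorem 3

The four learners share the following property for $t\ge2$.

> If every item of a set $Q$ has no clicks and more observations than item $b$, then with conditional probability at least $1/L$, item $b$ strictly outscores all of $Q$.

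For the UCB learners this holds surely, because the score increases with clicks and the score of an unclicked item strictly decreases with its count. For TS-Cascade it holds whenever $Z_t>0$. For CTS the scores are independent and continuous, and $U_b$ stochastically dominates each score in $Q$. It is therefore the largest with probability at least $1/(|Q|+1)$.

In the first phase, consider $\sum_a\min\{N_a,d\}$, which is at most $Ld$. While some item has fewer than $d$ observations, it outscores all items with $N_a\ge d$ with probability at least $1/L$. The top item then has fewer than $d$ observations, and the sum increases.

In the sub-phase of $b=\tilde{\mathcal L}[i]$, consider $\sum_a\min\{N_a,2\tau_i\}$, which is at most $2L\tau_i$. While $N_b<2\tau_i$, with probability at least $1/L$ item $b$ outscores every unclicked item with $N_a\ge2\tau_i$. In that event the sum increases:

- If $b$ is displayed, it is observed.
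- Otherwise all $K$ positions are observed. At most $K-1$ items other than $b$ have ever been clicked, so some displayed item is unclicked. Its score is at least $U_b$, so it has fewer than $2\tau_i$ observations.

If $N_b$ reaches $2\tau_i$, then $b$ has received at least $\tau_i\ge d$ clicks in its sub-phase.

For $\Lambda>4L^2$, a Chernoff bound shows that all these count goals are met except with probability at most $(K+1)e^{-(\Lambda-1)d/(8L)}$. Since $d=\Omega(\log T)$, a large constant $\Lambda$ makes this at most $T^{-r}/2$.

Items outside $\tilde{\mathcal L}$ receive no clicks, and $d=\Theta(C)$. Thus (S1)–(S3) hold with $B=L-K$ and $\epsilon'=1$. Lemma 4 completes the proof. ∎

## Appendix C. Additional Proofs

### C.1 Proof of Lemma 1

For (a), (R1) bounds each failure probability by $2\exp(-c\gamma^2p_K(\log T)^{1.02})$. For (b), the Azuma–Hoeffding inequality gives the bound $e^{-q^2j/2}$. In both cases, take a union bound over at most $LT$ events.

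For (c), let $M=S_a^h-w_an_a^h$, and let $N^h$ count the honest observations of $a$. By Hoeffding's lemma, $\exp(\pm\theta M-\theta^2N^h/8)$ are supermartingales. By Ville's inequality, $|M|\le\theta N^h/8+R$ at all times, except with probability $2e^{-\theta R}$. Take $\theta=8p_K\gamma$ and use $p_KN^h\le n_a^h$. ∎

### C.2 Proof of Lemma 2

Each item's level decreases from stage to stage. All levels lie in $[\ell,\bar\ell]$, where
$$\bar\ell=\ell+(J+1)(K+1)\Delta=(1+O(C^{-0.04}))\,\ell .$$
Call an item *primed* if $S_a\ge m$, and *tuned* if $m\le S_a\le\lambda_an_a+2$. Call a round $t\le C$ *tame* if $|U_a-\hat w_a|\le\log^2(C+1)/\sqrt{n_a}$ for every item with $N_a\ge1$.

**Lemma 5.** *For large $C\ge D$, the following hold during SteerOFA.*

*(a) Always $\lambda_an_a\le S_a\le\max\{m_a,\bar\ell n_a+2\}$. In particular, the attack makes $O(C^{0.95})$ clicks.*

*(b) In each stage, an item with quota $m$ is observed $O(C^{0.96})$ times while untuned.*

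*(c) W.o.p., at most $C/\sqrt{\log C}$ rounds are not tame.*

*(d) In a tame round, primed items have $U_a=(1+o(1))\hat w_a$ uniformly, and $U_a>\lambda_a-\Delta/2$. Tuned items also have $U_a<\lambda_a+\Delta/2$.*

*Proof.* (a) A click adds one to $S_a$ and at most one to $\lambda_an_a$. An unclicked observation occurs only if $S_a\ge\lambda_a(n_a+1)$. Levels only decrease, so the lower bound is preserved. After a click, rule (1) gives $S_a\le m_a$ or $S_a\le\lambda_an_a+2$. Quotas and weights never decrease, so the upper bound follows.

(b) A tuned item is clicked only if $S_a<\lambda_a(n_a+1)$, so it stays tuned for the rest of the stage. Every observation of an unprimed item is a click, so there are at most $m$ such observations.

While an item is primed but untuned, it lies outside $Y_t$, and $S_a$ is constant. Let $n'\le C$ be its weight at the start of this stretch. Throughout the stretch, (a) gives $n_a\le S_a/\ell\le(m+\bar\ell n'+2)/\ell$. Hence
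$$n_a-n'\le\frac{m+2}\ell+\Big(\frac{\bar\ell}\ell-1\Big)C=O(C^{0.96}).$$
Each observation adds at least $p_K$ to $n_a$, which proves (b).

(c) By (R1), a round fails to be tame with conditional probability at most $2Le^{-c\log^2C}\le C^{-2}$. By (4), the claim fails with probability at most $e^{-C\sqrt{\log C}}$. This suffices because $C=\Omega(\log T)$.

(d) A primed item has $\hat w_a\sqrt{n_a}=\sqrt{S_a\hat w_a}\ge\sqrt{m\ell}\ge C^{0.05}$. In a tame round, therefore,
$$|U_a-\hat w_a|\le\zeta\hat w_a,\qquad\zeta=C^{-0.05}\log^2(C+1).$$
Now $\zeta\bar\ell=o(\Delta)$ and $\hat w_a\ge\lambda_a$, which gives the lower bound. A tuned item has $n_a\ge(m-2)/\bar\ell$, so $\hat w_a\le\lambda_a+O(C^{-0.9})$. This gives the upper bound. ∎

*Proof of Lemma 2.* Fix a small constant $\eta>0$, and work on the event of Lemma 5(c).

**All items are primed early.** Consider the rounds in $(\eta C,2\eta C]$. Call such a round *unlucky* if an unprimed item exists and the lowest-numbered one scores at most $t^{-1/4}$. Unprimed items have $S_a=N_a$. By (R2), a round is unlucky with conditional probability at most $\pi=\sup_{t>\eta C}\pi_t$.

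Suppose an unprimed item exists in a tame round that is not unlucky. The top score then exceeds $C^{-1/4}>\bar\ell+\Delta$. By Lemma 5(d) the top item is untuned, and it is observed. By Lemma 5(b), this happens only $o(C)$ times.

So if an item stays unprimed through round $2\eta C$, all but $o(C)$ rounds of the interval are unlucky. There are $e^{o(C)}$ choices for the exceptional rounds. The probability is thus at most $e^{o(C)}\pi^{\eta C/2}\le\pi^{\eta C/4}$. Under either alternative in (R2), this is smaller than every fixed power of $1/T$. Assume from now on that all items are primed after round $2\eta C$.

**The learner follows the schedule.** Call a later round of Phase 1 *good* if it is tame, has no click, and observes no untuned item. By Lemma 5, and since Phase 2 has length $o(C)$, all but $3\eta C$ of the first $C$ rounds are good.

In a good round of stage $j$, all positions are observed, so all displayed items are tuned. We claim that the list is $A_j$. Suppose the first $i-1$ positions agree with $A_j$. Let $a$ occupy position $i$, and put $b=A_j[i]$. Then
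$$\lambda_a+\Delta/2>U_a\ge U_b>\lambda_b-\Delta/2 .$$
Levels differ by multiples of $\Delta$, so $\lambda_a\ge\lambda_b$. This forces $a=b$ and proves the claim.

Hence, by the end of round $C$, each $a\in\mathcal B$ has between $(x_{ai}-3\eta)C$ and $(x_{ai}+3\eta)C$ observations at position $i$. By continuity and homogeneity of $\phi$, a small enough $\eta$ gives
$$d_a\ge\frac{1+\epsilon/2}{1+\epsilon}\,\rho_BC\ge(1+\epsilon/2)D .$$
This is (S1).

Finally, take any good round. Its top item is tuned, so Lemma 5(d) gives $\hat w_a\le2\ell$ for every item. From then on, $n_a\ge m/(2\ell)\ge C^{0.9}/2$. For $a\notin\tilde{\mathcal L}$, Lemma 5(a) gives $S_a\le\max\{m,\bar\ell n_a+2\}\le2\ell n_a$ through the end of the attack. This is (S2). ∎

### C.3 Proof of Lemma 3

Work on the events of Lemma 2 and Lemma 5(c). Suppose that some $b\in\tilde{\mathcal L}$ ends the attack with $S_b<s$. Then $b\in Y_t$ throughout Phase 2.

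In a tame round of Phase 2 with no click, $b$ is not displayed and all positions are observed. Some observed item $a\notin\tilde{\mathcal L}$ therefore has
$$U_a\ge U_b>\lambda_b-\Delta/2\ge\lambda_a+\Delta/2 ,$$
so $a$ is untuned.

By Lemma 5(a)–(c), Phase 2 then has at most $O(C^{0.96})+C/\sqrt{\log C}$ rounds. Its length is at least $C/(\log C)^{1/3}$, a contradiction for large $C$. ∎

### C.4 Proof of Lemma 4

Call the items outside $\tilde{\mathcal L}\cup\mathcal B$ *weak*. Choose $\delta$ small enough for (R3) with parameter $\epsilon'/2$, and such that every weak item has $w_a\le w-2\delta$. Apply Lemma 1 with $\gamma=\delta/4$ and $R=(\log T)^{1.02}$. All three of its conclusions hold w.o.p.

Put $t_1=\lceil C^{1.05}\rceil$. A round $t\in(C,T]$ is an *accident* in either of two cases.

- $t\le t_1$, and some item with $n_a\ge C^{0.9}/2$ has $|U_a-\hat w_a|>C^{-0.1}/4$.
- $t>t_1$, and some item with $d_a\ge(1+\epsilon'/2)D$ and $\hat w_a\le D^{-3/8}$ has $U_a\ge w-\delta$.

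By (R1), the first case has conditional probability $\exp(-\Omega(C^{0.7}/\log^2C))$. By (R3), the second has conditional probability at most $LT^{-1-\delta}$. These bounds sum over $t$ to at most
$$\beta=e^{-C^{0.6}}+LT^{-\delta}.$$
Since $C=\Omega(\log T)$, the quantity $\beta^{\sqrt C}$ is smaller than every fixed power of $1/T$. By (4), w.o.p. there are at most $\sqrt C$ accidents.

Assume these events and (S1)–(S3). We prove the following by induction on $t>C$.

> If round $t$ is not an accident, it displays only items of $\tilde{\mathcal L}$ and, when $t>t_1$, unsettled weak items.

**Case $t\le t_1$.** By induction, each $a\notin\tilde{\mathcal L}$ has gained at most $\sqrt C$ observations since round $C$. By (S2), $\hat w_a\le4C^{-0.4}$.

By (S3), each $b\in\tilde{\mathcal L}$ has $n_b\ge p_KC^{0.95}$ and $\hat w_b\ge C^{0.95}/C^{1.05}=C^{-0.1}$. Without an accident, every such $b$ strictly outscores every such $a$.

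**Case $t>t_1$.** By induction, each $b\in\tilde{\mathcal L}$ has been displayed in at least $t_1/2$ honest rounds. If $t>\log^7T$, it has also been displayed in at least $t-1-C-\sqrt C-\log^6T\ge t/2$ honest rounds.

By Lemma 1(b), $N_b\ge qt_1/4=\Omega((\log T)^{1.05})$, and $b$ is settled if $t>\log^7T$. For both $t\le\log^7T$ and $t>\log^7T$, the count condition of Lemma 1(a) is therefore met. Moreover, $n_b^h\ge p_Kqt_1/4$, so $C+R=o(n_b^h)$. Parts (a) and (c) give
$$U_b\ge\frac{(w-\delta/4)n_b^h-R}{n_b^h+C}-\frac\delta4>w-\delta .$$

Each $a\in\mathcal B$ has gained at most $\sqrt C$ observations since round $C$. By (S1) and (S2),
$$d_a\ge\frac{(1+\epsilon')D}{1+2C^{-0.4}}\ge(1+\epsilon'/2)D,\qquad\hat w_a\le4C^{-0.4}\le D^{-3/8}.$$
Without an accident, $U_a<w-\delta$.

For a weak item, (S2) bounds its manipulated clicks by $\delta/4$ times its manipulated weight. If it is settled, Lemma 1(a) and (c) give $U_a\le w_a+\delta/2+R/n_a<w-\delta$.

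The $K$ items of $\tilde{\mathcal L}$ thus outscore all of $\mathcal B$ and all settled weak items. This completes the induction.

There are at most $\sqrt C$ accidents. By Lemma 1, at most $\log^6T$ honest rounds display an unsettled weak item, and there are no weak items when $B=L-K$. Both bounds of the lemma follow. ∎
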